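\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\LMO}{LMO}

\title{A Volumetric Frank--Wolfe Method with Optimal LMO Complexity\\ for Smooth Convex Minimization over Compact Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing an $L$-smooth convex function over a compact convex set of diameter at most $D$ that is given by a linear minimization oracle (LMO).
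Known linear rates for Frank--Wolfe methods need special geometry, or else count outer iterations instead of LMO calls.
We introduce a \emph{volumetric Frank--Wolfe method}.
Like the fully corrective method, it calls the LMO only at the gradient of the current iterate and then reweights the atoms found so far, but its reweighting includes a log-determinant term.
On every compact convex set in $\R^n$, it reaches Frank--Wolfe gap $\epsilon$ in $O(1+n\log(1+LD^2/(n\epsilon)))$ LMO calls, without strong convexity and without knowing any problem constant.
More generally, its complexity is a sum, over scales, of the dimensions needed to approximate the set.
For every dimension profile that admits planar sets, this bound is minimax optimal up to constants among deterministic methods with feasible output, even those that query arbitrary directions.
Under a complementarity condition, the same method has a linear rate independent of the ambient dimension.
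As the inner solver of the damped Newton Frank--Wolfe method, and under that method's assumptions, it preserves the fast outer convergence and lowers the total LMO count from a power of $1/\epsilon$ to $O(n\log\epsilon^{-1})$.
Our bounds count LMO calls; each reweighting is a convex problem that needs further evaluations of the function being minimized.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min_{x\in\X} f(x),
\end{equation}
where $\X$ is a compact convex subset of a real Hilbert space, such as $\R^n$, with diameter at most $D$.
Throughout, $f$ is convex and differentiable near $\X$, and $\nabla f$ is $L$-Lipschitz on $\X$.
We fix a minimizer $x^\star$ and write $f^\star=f(x^\star)$.
The set is given by a linear minimization oracle: $\LMO(c)$ returns a minimizer of $\ip{c}{\cdot}$ over $\X$, called an \emph{atom}.

The Frank--Wolfe method (FW) and its away-step, pairwise, and fully corrective variants share one template.
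At the iterate $x_t$ they call $\LMO(\nabla f(x_t))$, and they take $x_{t+1}$ in the convex hull of the atoms seen so far.
Only the choice of weights differs.
We determine how few LMO calls this template needs.

\paragraph{Related Work.}
FW \cite{FW,LP} needs $O(LD^2/\epsilon)$ calls, which is optimal in high dimension \cite{Jaggi,Lan}.
It converges linearly over strongly convex sets when the gradient stays away from zero \cite{LP}; lower bounds without that condition appear in \cite{Halbey,GL}.
For strongly convex objectives over polytopes, the corrective variants converge linearly at a rate governed by the pyramidal width \cite{LJ}.
Linearly convergent methods designed for the spectrahedron are given in \cite{Garber25,Garber26}, under quadratic growth.
Pokutta \cite{Pokutta} studies the limits of methods that call the LMO at gradients of points in the current hull.

Sliding and Newton-type methods apply FW to quadratic subproblems \cite{LZ,Liu,CP}.
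Our starting point is the damped Newton FW method of Takahashi and Takeda \cite{TT}.
It achieves global linear and fast local convergence of the outer iterates over arbitrary compact convex sets.

\paragraph{Limitations of Existing Methods.}
The guarantees of \cite{TT} do not carry over to LMO calls.
Over polytopes, the total count there is polylogarithmic in $1/\epsilon$.
Over general sets it is $O(\epsilon^{-1}\log\epsilon^{-1})$, and the bound rises to $O(\epsilon^{-4})$ when the outer convergence is quadratic.
The obstacle is the inner FW loop, for which no linear rate is available on such sets.

If the query directions may be chosen freely, dimension-dependent logarithmic bounds follow from cutting-plane methods \cite{GLS,NOR,LSW}; see \cite{Log} for a recent treatment.
We claim no novelty for such bounds.
However, a cutting-plane method queries the center of a localization set, which need not be the gradient at any known feasible point.
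This leads to our question.
\begin{quote}
\emph{Can a better choice of weights alone make FW converge linearly in LMO calls on every compact convex set in $\R^n$, and as fast as any method that uses an LMO?}
\end{quote}

\paragraph{Contributions.}
The answer is yes, in the worst-case sense and among deterministic methods.
\begin{itemize}
\item \textbf{Algorithm.}
Algorithm~\ref{alg} follows the FW template and has no parameters to tune.
Its weights trade the objective value against a regularized volume spanned by the weighted atoms.
\item \textbf{Convergence guarantees.}
One bound (Theorem~\ref{thm:global}) contains the classical rate, a linear rate on every compact convex set in $\R^n$, and intermediate rates for approximately low-dimensional sets.
To our knowledge, this is the first linear rate within the template that needs no geometric assumption.
A complementarity condition removes the ambient dimension (Theorem~\ref{thm:local}).
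\item \textbf{Optimality.}
The bound is tight for every dimension profile that admits planar sets, against all deterministic LMO methods with feasible output (Theorem~\ref{thm:lower}).
In this sense, querying only gradients costs at most a constant factor.
\item \textbf{Newton FW beyond polytopes.}
With our inner solver, the method of \cite{TT} keeps its outer rates and needs $O(n\log\epsilon^{-1})$ LMO calls as $\epsilon\to0$ (Corollary~\ref{cor:newton}).
\end{itemize}
Table~\ref{tab} summarizes the comparison.
As in the fully corrective method, the reweighting makes no LMO call but evaluates the objective at further points of the current hull.

\begin{table}[t]
\centering\small
\caption{LMO calls needed for $f(x)-f^\star\le\epsilon$, for small $\epsilon$. All objectives are smooth; cvx and scvx mean convex and strongly convex. Damped Newton FW also assumes H\"older continuity of a higher derivative. The last row assumes \eqref{eq:comp}.}\label{tab}
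\begin{tabular}{lllll}
\toprule
Method & $f$ & $\X$ & LMO direction & LMO calls\\\midrule
FW & cvx & any & gradient & $O(LD^2/\epsilon)$\\
Away-step FW & scvx & polytope & gradient & $O(\log\epsilon^{-1})$, width-dependent\\
Damped Newton FW & scvx & any in $\R^n$ & model gradient & $O(\epsilon^{-1}\log\epsilon^{-1})$\\
Cutting planes & cvx & any in $\R^n$ & free & $\mathrm{poly}(n)\log\epsilon^{-1}$\\\midrule
\textbf{Alg.~\ref{alg}} & cvx & any & gradient & $O(LD^2/\epsilon)$\\
\textbf{Alg.~\ref{alg}} & cvx & any in $\R^n$ & gradient & $O(n\log(1+LD^2/(n\epsilon)))$\\
\textbf{Alg.~\ref{alg}} & cvx & complementarity & gradient & $O((k+1+L/\beta)\log(LD^2/\epsilon))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $\Delta_m$ for the probability simplex, $\|\cdot\|_F$ for the Frobenius norm, and $A\succ0$ for a symmetric positive definite operator.
The FW gap at $x_t$ is $g_t=\max_{v\in\X}\ip{\nabla f(x_t)}{x_t-v}\ge f(x_t)-f^\star$.
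We set $B=LD^2/\epsilon$.
The letters $c,C$ denote positive universal constants.

\section{Proposed Method: Volumetric Frank--Wolfe Method}\label{sec:method}

Let $a_1,\dots,a_m$ be the current atoms, and let $x(w)=\sum_iw_ia_i$ for $w\in\Delta_m$.
The fully corrective method minimizes $f(x(w))$.
We also reward weights that spread the atoms around $x(w)$.
A new atom can then bring measurable progress even when it hardly changes $f$.

\paragraph{Volumetric Regularizer.}
Let $x_0$ be the first atom, and let $V$ be a finite-dimensional subspace containing every $a_i-x_0$.
For a scale $\lambda>0$, lift the atoms to
\[
u_i=\bigl((a_i-x_0)/\lambda,\;1\bigr)\in V\times\R .
\]
Let $Q$ be the orthogonal projector onto $V\times\{0\}$, and define
\begin{equation}\label{eq:R}
R_\lambda(w)=\min_{A\succ0}\Bigl\{\sum_iw_i\|Au_i\|+\tfrac12\|AQ\|_F^2-\log\det A\Bigr\}-\tfrac12\dim V-1 .
\end{equation}
This is a minimum of affine functions of $w$, so it is concave.
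With $A$ the minimizer, put
\[
e_i=\frac{Au_i}{\|Au_i\|},\qquad \sigma_i=w_i\|Au_i\|,\qquad d_\lambda(w)=\sum_i\sigma_i .
\]
The $\sigma_i$ are regularized $\ell_1$ Lewis weights \cite{Lewis,CohenPeng}.
The next lemma shows that $d_\lambda(w)$ acts as a dimension at resolution $\lambda$.
It is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
Let $w\in\Delta_m$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] The minimizer in \eqref{eq:R} exists, is unique, and is characterized by
\begin{equation}\label{eq:john}
AQA+\sum_i\sigma_ie_ie_i^\top=I .
\end{equation}
Neither $R_\lambda(w)$ nor the vectors $Au_i$ depend on the choice of $V$.
\item[(ii)] For every finite-dimensional affine subspace $F$,
\[
1\le d_\lambda(w)\le1+\dim F+\frac1\lambda\sum_iw_i\dist(a_i,F).
\]
In particular, $d_\lambda(w)\le1+D/\lambda$.
\item[(iii)] $R_\lambda(w)$ is nonincreasing in $\lambda$, and $R_\lambda(w)\le\int_\lambda^\infty(d_s(w)-1)\,ds/s$.
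\item[(iv)] For $w'\in\Delta_m$, let $E=\sum_i(w_i'-w_i)\|Au_i\|e_ie_i^\top$. Then
\[
R_\lambda(w')\ge R_\lambda(w)+\log\det(I+E).
\]
\end{enumerate}
\end{lemma}

\paragraph{Correction.}
For $\mu>0$, consider the convex function
\[
P(w)=P_{\lambda,\mu}(w)=f(x(w))-\mu R_\lambda(w).
\]
Its partial derivatives, centered so that $\sum_iw_i\rho_i=0$, are
\[
\rho_i=\ip{\nabla f(x(w))}{a_i-x(w)}-\mu\bigl(\|Au_i\|-d_\lambda(w)\bigr).
\]
We call $w$ \emph{balanced} if $\sum_iw_i|\rho_i|\le\mu/2$.
This condition can be checked directly, and approximate minimization of $P$ ensures it.
The proof is in Appendix~\ref{app:steps}.

\begin{proposition}\label{prop:correct}
Suppose that $\lambda\le D$ and $\mu\le2L\lambda^2$.
Then every $w\in\Delta_m$ with $P(w)-\min_{\Delta_m}P\le\mu^2/(288LD^2)$ is balanced.
\end{proposition}

\paragraph{Exchange Step.}
Suppose that the newest atom $a_m$ has weight $w_m=0$.
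With $s=1/18$, define
\begin{equation}\label{eq:exchange}
w_i^+=w_i\bigl(1-s\ip{e_i}{e_m}\bigr)\quad(i<m),\qquad w_m^+=\frac{s}{\|Au_m\|}.
\end{equation}
The change in the old weights nearly cancels the displacement caused by the new atom.
The next proposition is the key step, and is also proved in Appendix~\ref{app:steps}.

\begin{proposition}[Sufficient decrease]\label{prop:exchange}
We have $w^+\in\Delta_m$ and $\|x(w^+)-x(w)\|\le s\lambda$.
If, in addition, $w$ is balanced, $\mu\ge L\lambda^2$, and $\ip{\nabla f(x(w))}{x(w)-a_m}\ge\mu d_\lambda(w)$, then
\[
P(w^+)\le P(w)-\mu/72 .
\]
\end{proposition}

Algorithm~\ref{alg} combines these steps.
It refines the scale when the FW gap is small, and it doubles $\mu$ when the expected decrease fails.

\begin{algorithm}[ht]
\caption{Volumetric FW Method}\label{alg}
\KwIn{$x\in\X$, $\epsilon>0$}
$x_0\gets\LMO(\nabla f(x))$; start with the single atom $x_0$, of weight $1$\;
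\For{$t=0,1,2,\dots$}{
$v_t\gets\LMO(\nabla f(x_t))$, \ $g_t\gets\ip{\nabla f(x_t)}{x_t-v_t}$\;
\lIf{$g_t\le\epsilon$}{\Return $x_t$}
\lIf{$t=0$}{$\mu\gets g_0$, \ $\lambda\gets\max\{\|x_0-x\|,\|x_0-v_0\|\}$}
append $v_t$ as a new atom of weight $0$, and compute $w^+$ by \eqref{eq:exchange}\;
\uIf{$g_t\le\mu d_\lambda(w)$}{$(\lambda,\mu)\gets(\lambda/2,\mu/4)$ \tcp*{refinement}}
\uElseIf{$P(w^+)\le P(w)-\mu/72$}{$w\gets w^+$ \tcp*{exchange}}
\Else{$\mu\gets2\mu$ \tcp*{backtracking}}
replace $w$ by balanced weights with no larger $P_{\lambda,\mu}$ \tcp*{correction}
$x_{t+1}\gets x(w)$\;
}
\end{algorithm}

The tolerance $\epsilon$ enters only the stopping test.
Lemma~\ref{lem:count} below shows that Proposition~\ref{prop:correct} always applies and that $\mu\ge\epsilon/(64B^2)$.
Hence each correction is a convex problem over a simplex, to be solved to accuracy $\epsilon/\mathrm{poly}(B)$.

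In $\R^n$, it suffices to store $O(n^2)$ atoms.
Indeed, by Carath\'eodory's theorem, weights with a support of that size reproduce $\sum_iw_iu_i$, $\sum_iw_iu_iu_i^\top/\|Au_i\|$, and $\sum_iw_i|\rho_i|$.
By \eqref{eq:john}, they have the same $A$, $x(w)$, and $P(w)$, and they remain balanced.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Global Convergence}\label{sec:global}
We measure progress by the potential
\[
\Phi=\frac{f(x(w))-f^\star}{\mu}-R_\lambda(w).
\]
Each exchange lowers it by a constant, and only refinements can raise it.
The resulting count is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Suppose that the first $T\ge1$ iterations of Algorithm~\ref{alg} do not return.
Then $B>1$, and throughout these iterations
\[
D/(8B)<\lambda\le D,\qquad \epsilon/D^2\le\mu/\lambda^2\le2L .
\]
Let $K$ be the number of refinements, and let $\lambda_p$ and $d_p$, for $0\le p<K$, be the values of $\lambda$ and $d_\lambda(w)$ just before them.
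Then $1\le K\le\log_2(8B)$, $\epsilon<2L\lambda_p^2d_p$, and
\begin{equation}\label{eq:count}
T\le2\log_2(8B)+72\Bigl(1+3\sum_{p<K}d_p-\Phi_T\Bigr),
\end{equation}
where $\Phi_T$ is the potential after the $T$ iterations.
\end{lemma}

For $r>0$, define
\[
N_\X(r)=\min\bigl\{1+\dim F:\ F\text{ affine},\ \dist(v,F)\le r\text{ for all }v\in\X\bigr\}.
\]
This function inverts the affine Kolmogorov widths of $\X$.
It is finite by compactness, and $N_\X(D)=1$.
We call the sequence $N_j=N_\X(2^{-j}D)$ the \emph{dimension profile} of $\X$.
For any such sequence, put
\begin{equation}\label{eq:T}
\T(\epsilon)=\min_{J\ge0}\Bigl\{\sum_{j=0}^JN_j+4^{-J}\frac{LD^2}{\epsilon}\Bigr\}.
\end{equation}
Our main theorem is proved in Appendix~\ref{app:global}.

\begin{theorem}[Global LMO complexity]\label{thm:global}
For every instance of \eqref{prob}, Algorithm~\ref{alg} returns a point $x_t\in\X$ with $f(x_t)-f^\star\le g_t\le\epsilon$ after at most $C\,\T(\epsilon)$ LMO calls.
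In particular, the number of calls is
\begin{enumerate}
\item[(a)] $O(1+LD^2/\epsilon)$ for every $\X$;
\item[(b)] $O\bigl(1+n\log(1+LD^2/(n\epsilon))\bigr)$ if $\X$ has dimension at most $n$;
\item[(c)] $O\bigl(1+(LD^2/\epsilon)^{1/(1+2\alpha)}\bigr)$ if $N_\X(r)\le C_0(D/r)^{1/\alpha}$ for all $r\le D$, where $\alpha>0$.
\end{enumerate}
The constants in (a) and (b) are universal. The one in (c) depends on $C_0$ and $\alpha$.
\end{theorem}

For $f(x)=\frac12\|x-z\|^2$ with $z\in\X$, part (c) gives convex combinations of $T$ atoms within distance $O(T^{-1/2-\alpha})$ of $z$.
This case includes kernel herding with nonnegative weights \cite{BLO}.

\subsection{Convergence under Complementarity}\label{sec:local}
The method also adapts to the geometry at the solution.
Suppose that there are an affine subspace $F$ of dimension $k$ and a constant $\beta>0$ such that
\begin{equation}\label{eq:comp}
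\ip{\nabla f(x^\star)}{v-x^\star}\ge\beta\dist(v,F)^2\qquad\text{for all }v\in\X .
\end{equation}
No growth condition on $f$ is assumed, and the method is not told $F$ or $\beta$.

\begin{theorem}[Dimension-free linear convergence]\label{thm:local}
Under \eqref{eq:comp}, Algorithm~\ref{alg} returns after at most $C(k+1+L/\beta)\log(2+LD^2/\epsilon)$ LMO calls.
\end{theorem}

Appendix~\ref{app:local} gives the proof and checks the following cases, which are the three kinds of feasible set used in the experiments of \cite{TT}.
\begin{itemize}
\item For a Euclidean ball of radius $r$ with $\nabla f(x^\star)\ne0$, take $k=0$ and $\beta=\|\nabla f(x^\star)\|/(2r)$.
\item For a polytope, let $k$ be the dimension of the face on which $\ip{\nabla f(x^\star)}{\cdot}$ is minimal. Take $\beta=\gamma/D^2$, where $\gamma>0$ is a lower bound on $\ip{\nabla f(x^\star)}{v-x^\star}$ over the vertices outside that face.
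\item For the unit-trace spectrahedron, suppose that the smallest eigenvalue of $\nabla f(x^\star)$ has multiplicity $r$ and is separated from the others by $\gamma>0$. Take $k=r(r+1)/2-1$ and $\beta=\gamma/2$.
\end{itemize}

\subsection{Optimality}\label{sec:lower}
We now consider any deterministic method that knows $f$, receives one feasible point, and calls the LMO in directions of its choice.
It \emph{solves} a class of sets if it outputs a point $x\in\X$ with $f(x)-f^\star\le\epsilon$ for every $\X$ in the class and every LMO for $\X$.
The following is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $L,D,\epsilon>0$, let $N_0=1$, and let $3\le N_1\le N_2\le\cdots$ be integers.
There are a Euclidean space and a function $f(x)=\frac L2\|x-z\|^2$ on it with the following property.
Every deterministic method that solves the class of polytopes with diameter at most $D$ and $N_\X(2^{-j}D)\le N_j$ for all $j$ makes at least $c\,\T(\epsilon)-C$ LMO calls on some member of the class.
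If $N_j=n+1$ for all $j\ge1$, the space can be taken to be $\R^n$.
\end{theorem}

Thus \eqref{eq:T} is the deterministic minimax LMO complexity of each of these classes, up to constants.
A single FW method attains all of them.
In particular, for $n\ge2$, no deterministic method has a bound $O(\log\log\epsilon^{-1})$ on LMO calls that is uniform over convex sets of diameter at most $D$ in $\R^n$ and objectives with Hessian $LI$.

\subsection{Total LMO Complexity of Damped Newton FW}\label{sec:newton}
Let $\X\subset\R^n$, and suppose that $\nabla^2f\succ0$ on $\X$.
Write $\|y\|_x^2=\ip{\nabla^2f(x)y}{y}$ and $D_H=\sup_{x,y\in\X}\|x-y\|_x$.
At an outer iterate $z_k$, the method of \cite{TT} approximately minimizes
\[
\Psi_\alpha(x;z_k)=f(z_k)+\ip{\nabla f(z_k)}{x-z_k}+\frac1{2\alpha}\|x-z_k\|_{z_k}^2
\]
over $\X$.
We apply Algorithm~\ref{alg} to this quadratic in the norm $\|\cdot\|_{z_k}$.
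The corrections then need no evaluation of $f$ or its derivatives.
The next result is proved in Appendix~\ref{app:newton}.

\begin{corollary}\label{cor:newton}
Algorithm~\ref{alg} reaches FW gap $\eta$ on $\Psi_\alpha(\cdot;z_k)$ in $O(1+n\log(1+D_H^2/(n\alpha\eta)))$ LMO calls.

Suppose further that the hypotheses of the local convergence theorems in \cite[Section~3.2]{TT} hold; in particular, $\nabla^pf$ is $\nu$-H\"older, with $p=2$ and $\nu>0$, or with $p=3$.
Run their method, including its switch to full steps, with this inner solver, and accept a full step only if it does not increase the model.
Then their outer convergence guarantees remain valid.
For each fixed problem and all sufficiently small $\epsilon$, accuracy $\epsilon$ is reached in $O(\log\log\epsilon^{-1})$ outer iterations and at most $C_{p,\nu}\,n\log\epsilon^{-1}$ LMO calls, where $C_{p,\nu}$ depends only on $p$ and $\nu$.
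\end{corollary}

\section{Conclusion and Future Work}
\paragraph{Conclusion.}
Slow convergence of FW on general convex sets is not caused by querying the LMO at gradients.
With volumetric weights, the FW template attains the deterministic minimax LMO complexity for smooth convex objectives, and it converges linearly on every compact convex set in finite dimension.
It also gives Newton FW methods a linearly convergent inner loop on all such sets.

\paragraph{Future Work.}
We have not optimized the arithmetic cost of the corrections or the number of gradients they use.
Our constants are large, and we report no experiments.
It is open whether a bounded number of cheap weight updates per LMO call gives the same guarantees.
Inexact LMOs and lower bounds for randomized methods also remain to be treated.

\appendix
\section{Additional Related Work}
\paragraph{Cutting Planes and Column Generation.}
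Log-determinant potentials come from the inscribed-ellipsoid and volumetric cutting-plane methods \cite{TKE,Vaidya}; a regularized determinant is used in \cite{LSW}.
Our correction can be read as the dual of an inscribed-ellipsoid problem with a convex penalty on the center.
Centered master problems are standard in column generation \cite{GV}, and alternating cuts with reductions of a barrier parameter appears in \cite{MR}.
Identity \eqref{eq:john} is a regularized form of Lewis's decomposition \cite{Lewis}.
What we add is the primal exchange step, which keeps every query equal to a gradient, and the coupling $\mu\approx L\lambda^2$, which replaces the ambient dimension by the dimension profile.

\paragraph{Greedy Approximation and Lower Bounds.}
Siegel and Xu \cite{SX} prove rates of the form $T^{-1/2-\alpha}$ for the orthogonal greedy algorithm under an entropy assumption.
Its iterates are linear combinations of atoms and need not be feasible for \eqref{prob}.
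Our lower bound adapts the nested-box resisting oracle of Nemirovski and Yudin \cite{NY} to LMOs and to dimensions that grow with the level.
It also uses their device of choosing new directions orthogonal to past queries.

\section{Proofs of Section~\ref{sec:method}}
\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
(i) The range of $Q$ and any one $u_i$ span $V\times\R$.
Hence $\sum_iw_i\|Au_i\|+\|AQ\|_F$ is a norm in $A$.
The objective in \eqref{eq:R} is at least this norm minus $\frac12+\log\det A$, so its sublevel sets in the positive definite cone are compact.
It is smooth and strictly convex, so it has exactly one stationary point, its minimizer.

The map $A\mapsto S=A^2$ is a diffeomorphism of the cone. It turns the objective into
\[
\sum_iw_i\sqrt{u_i^\top Su_i}+\tfrac12\tr(QS)-\tfrac12\log\det S .
\]
Stationarity reads $S^{-1}=Q+\sum_iw_iu_iu_i^\top/\|Au_i\|$.
Multiplying by $A$ on both sides gives \eqref{eq:john}.
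If $V$ is enlarged, extending $A$ by the identity preserves \eqref{eq:john}.
The minimum then grows by $\frac12$ per added dimension, which the normalization cancels.

(ii) By \eqref{eq:john}, $AQA\preceq I$ and $d_\lambda(w)=\tr(I-AQA)$.
Since $AQA$ is singular, $d_\lambda(w)\ge1$.

Enlarge $V$ so that it contains $F-x_0$.
Let $U$ be the span of the lifts of the points of $F$, so that $\dim U=1+\dim F$.
Let $\Pi$ be the orthogonal projector onto $(AU)^\perp$.
By \eqref{eq:john},
\[
\sum_i\sigma_i\|(I-\Pi)e_i\|^2\le\tr(I-\Pi)=1+\dim F .
\]
Each $u_i$ differs from an element of $U$ by a vector in the range of $Q$ of norm $\dist(a_i,F)/\lambda$.
The operator norm of $AQ$ is at most $1$.
Therefore
\[
\sum_i\sigma_i\|\Pi e_i\|^2\le\sum_i\sigma_i\|\Pi e_i\|=\sum_iw_i\|\Pi Au_i\|\le\frac1\lambda\sum_iw_i\dist(a_i,F).
\]
Adding the two bounds proves the claim. The last assertion is the case $F=\{x_0\}$.

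(iii) The minimizer is unique and stays in a compact set when $\lambda$ does, so Danskin's theorem applies.
We have $\lambda\,\partial_\lambda u_i=-Qu_i$ and $w_iu_i=\sigma_iA^{-1}e_i$. Hence
\begin{align*}
\lambda\,\partial_\lambda R_\lambda(w)
&=-\sum_i\sigma_i\ip{e_i}{AQA^{-1}e_i}
=-\tr\bigl(AQA^{-1}(I-AQA)\bigr)\\
&=-\dim V+\tr(AQA)=1-d_\lambda(w)\le0 .
\end{align*}
Taking $A=I$ in \eqref{eq:R} gives $R_\lambda(w)\le\sum_iw_i\|u_i\|-1$, which tends to $0$ as $\lambda\to\infty$.
Integration gives the stated bound.

(iv) First, $I+E=AQA+\sum_iw_i'\|Au_i\|e_ie_i^\top$ is positive definite, by the spanning property in (i).
Let $A'$ be the minimizer for $w'$, and set $G=(A^{-1}A'^2A^{-1})^{1/2}$.
Then $\|A'y\|=\|GAy\|$ for all $y$, and $\det A'=\det G\det A$. Thus
\[
\|A'u_i\|\ge\|Au_i\|\ip{e_i}{Ge_i},\qquad
\tfrac12\|A'Q\|_F^2=\tfrac12\|GAQ\|_F^2\ge\tr(GAQA)-\tfrac12\|AQ\|_F^2 .
\]
The minimum in \eqref{eq:R} for $w'$ is therefore at least
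\[
\tr\bigl(G(I+E)\bigr)-\log\det G-\tfrac12\|AQ\|_F^2-\log\det A .
\]
Apply $\xi\ge1+\log\xi$ to the eigenvalues of $G^{1/2}(I+E)G^{1/2}$.
This shows that the first two terms sum to at least $\dim V+1+\log\det(I+E)$.
By the trace of \eqref{eq:john}, the minimum for $w$ equals $\dim V+1-\frac12\|AQ\|_F^2-\log\det A$.
Subtracting proves (iv). \qed

\subsection{Proofs of Propositions~\ref{prop:correct} and~\ref{prop:exchange}}\label{app:steps}
We begin with two estimates.
For real numbers $c_i$, the inequality $c_ic_j\le(c_i^2+c_j^2)/2$ and \eqref{eq:john} give
\begin{equation}\label{eq:frob}
\Bigl\|\sum_i\sigma_ic_ie_ie_i^\top\Bigr\|_F^2
\le\sum_i\sigma_ic_i^2\sum_j\sigma_j\ip{e_i}{e_j}^2\le\sum_i\sigma_ic_i^2 .
\end{equation}
Next, let $w'$ and $E$ be as in Lemma~\ref{lem:reg}(iv), and suppose that $E\succeq-\frac12I$.
Then $\log\det(I+E)\ge\tr E-\|E\|_F^2$.
Using the smoothness of $f$ and $\sum_i(w_i'-w_i)=0$, we obtain
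\begin{equation}\label{eq:descent}
P(w')-P(w)\le\sum_i(w_i'-w_i)\rho_i+\frac L2\|x(w')-x(w)\|^2+\mu\|E\|_F^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
Suppose that $w$ is not balanced. Set
\[
\tau=\frac{\mu}{72LD^2}\le\frac1{36},\qquad
c_i=-\tau\Bigl(\operatorname{sign}\rho_i-\sum_jw_j\operatorname{sign}\rho_j\Bigr),\qquad w_i'=w_i(1+c_i).
\]
Then $|c_i|\le2\tau$ and $w'\in\Delta_m$.
Since $\sum_iw_i\rho_i=0$, the first term of \eqref{eq:descent} is $-\tau\sum_iw_i|\rho_i|<-\tau\mu/2$.
Also $\|x(w')-x(w)\|\le2\tau D$ and $E\succeq-2\tau I$, and \eqref{eq:frob} gives $\|E\|_F^2\le4\tau^2d_\lambda(w)$.
By Lemma~\ref{lem:reg}(ii), $\mu d_\lambda(w)\le2L\lambda^2(1+D/\lambda)\le4LD^2$. Hence
\[
P(w')-P(w)<-\frac{\tau\mu}2+18LD^2\tau^2=-\frac{\mu^2}{288LD^2}.
\]
So $w$ violates the assumed accuracy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
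Apply \eqref{eq:john} to $e_m$ and multiply by $A^{-1}$:
\[
\frac{u_m}{\|Au_m\|}=QAe_m+\sum_{i<m}w_i\ip{e_i}{e_m}u_i .
\]
Therefore $\sum_i(w_i^+-w_i)u_i=sQAe_m$.
The last coordinate gives $\sum_iw_i^+=1$, and $w^+\ge0$ because $s<1$.
The other coordinates give $\|x(w^+)-x(w)\|=s\lambda\|QAe_m\|\le s\lambda$.

For $w'=w^+$ we have
\[
E=s\Bigl(e_me_m^\top-\sum_{i<m}\sigma_i\ip{e_i}{e_m}e_ie_i^\top\Bigr).
\]
Since $\sum_i\sigma_i\ip{e_i}{e_m}^2\le1$, \eqref{eq:frob} yields $\|E\|_F\le2s<\frac12$.
The assumption on $a_m$ says that $\rho_m\le-\mu\|Au_m\|$.
As $w$ is balanced,
\[
\sum_i(w_i^+-w_i)\rho_i\le s\sum_{i<m}w_i|\rho_i|-s\mu\le-\frac{s\mu}2 .
\]
With $L\lambda^2\le\mu$, \eqref{eq:descent} gives $P(w^+)-P(w)\le\mu(-s/2+9s^2/2)=-\mu/72$.
\end{proof}

\section{Proofs of Sections~\ref{sec:global} and~\ref{sec:local}}
\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
Let $\lambda_0\le D$ be the initial scale.
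Since $x_0$ minimizes $\ip{\nabla f(x)}{\cdot}$ over $\X$,
\[
\epsilon<g_0\le\ip{\nabla f(x_0)-\nabla f(x)}{x_0-v_0}\le L\lambda_0^2 .
\]
Thus $B>1$, and initially $\epsilon/D^2\le\mu/\lambda^2\le L$.
For the single atom $x_0$, the operator $A=I$ satisfies \eqref{eq:john}.
Hence $R_\lambda=0$, $d_\lambda=1$, the weights are balanced, and $\Phi\le1$.
Iteration $0$ is a refinement because $g_0=\mu$.

Appending an atom of weight zero changes neither $\Phi$ nor balancedness.
Refinements preserve $\mu/\lambda^2$.
By Proposition~\ref{prop:exchange}, backtracking from balanced weights occurs only if $\mu/\lambda^2<L$.
By induction, $\mu/\lambda^2\le2L$ always holds, and Proposition~\ref{prop:correct} shows that every correction can be carried out.
It also follows that there are at most $\log_2(2B)$ backtracking steps.

At a refinement,
\[
\epsilon<g_t\le\mu d_p\le2L\lambda_p^2d_p\le4LD\lambda_p .
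\]
So $\lambda_p>D/(4B)$, and the current scale always exceeds $D/(8B)$.
Since $\lambda_p=2^{-p}\lambda_0$, we get $K\le\log_2(8B)$.

By Lemma~\ref{lem:reg}(iii), a refinement does not decrease $R_\lambda(w)$.
It therefore raises $\Phi$ by at most $3(f(x_t)-f^\star)/\mu\le3d_p$.
An exchange lowers $\Phi$ by at least $1/72$.
Backtracking does not raise $\Phi$, because $f(x_t)\ge f^\star$, and neither does a correction.
The number of exchanges is thus at most $72(1+3\sum_pd_p-\Phi_T)$.
Adding the three kinds of iteration gives \eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
Fix $J\ge0$, and let $\T_J$ be the expression minimized in \eqref{eq:T}.
The number of LMO calls exceeds the number of nonreturning iterations by two.
It therefore suffices to show $T\le C\T_J$ in Lemma~\ref{lem:count}.

Put $r_j=2^{-j}D$ and
\[
\delta(\lambda)=\min_{0\le j\le J}\Bigl(N_j+\frac{r_j}\lambda\Bigr).
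\]
This function is nonincreasing, and $d_\lambda(w)\le\delta(\lambda)$ for all weights by Lemma~\ref{lem:reg}(ii).
Let $\bar\lambda=\lambda_{K-1}$, so that the final scale is $\bar\lambda/2$. Define
\[
\mathcal I=\int_{\bar\lambda/2}^D\delta(\lambda)\,\frac{d\lambda}\lambda .
\]
The interval $[\lambda_p/2,\lambda_p]$ contributes at least $d_p\log2$, so $\sum_pd_p\le2\mathcal I$.
Lemma~\ref{lem:reg}(iii), with $d_s(w)-1\le D/s$ for $s\ge D$, gives $-\Phi_T\le\mathcal I+1$.

To bound $\mathcal I$, set $\ell_j=r_j/N_j$.
This sequence decreases from $\ell_0=D$, and $\delta(\lambda)\le2r_j/\lambda$ for $\lambda\le\ell_j$ and $j\le J$.
For $j<J$, the interval $[\ell_{j+1},\ell_j]$ therefore contributes at most $2r_j/\ell_{j+1}=4N_{j+1}$.
The part below $\ell_J$ contributes at most $4r_J/\bar\lambda$.
If $\bar\lambda\ge\ell_J$, this is at most $4N_J$.
Otherwise Lemma~\ref{lem:count} gives
\[
\epsilon<2L\bar\lambda^2\delta(\bar\lambda)\le4L\bar\lambda r_J ,
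\]
and so $4r_J/\bar\lambda\le16\cdot4^{-J}B$.
In both cases $\mathcal I\le16\T_J$.

Finally, $\log_2(8B)\le3+2J+4^{-J}B\le3\T_J$.
By \eqref{eq:count},
\[
T\le6\T_J+72(2+7\mathcal I)\le C\T_J .
\]

For (a), take $J=0$.
For (b), use $N_j\le n+1$; take $J=0$ if $B\le n$, and $J=\lceil\log_4(B/n)\rceil$ otherwise.
For (c), the sum in \eqref{eq:T} is $O(2^{J/\alpha})$; take the least $J\ge0$ with $2^{J(2+1/\alpha)}\ge B$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
For any weights, let $h=f(x(w))-f^\star$ and $\bar r=\sum_iw_i\dist(a_i,F)$.
Jensen's inequality, \eqref{eq:comp}, and convexity give
\[
\beta\bar r^2\le\ip{\nabla f(x^\star)}{x(w)-x^\star}\le h .
\]
Since $\mu\le2L\lambda^2$, it follows that
\begin{equation}\label{eq:rbar}
\frac{\bar r}\lambda\le\sqrt{\frac{2L}\beta\cdot\frac h\mu}\,.
\end{equation}
At a refinement, $h\le\mu d_p$.
Lemma~\ref{lem:reg}(ii) then gives
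\[
d_p\le k+1+\sqrt{2Ld_p/\beta}\le k+1+d_p/2+L/\beta ,
\]
so $d_p\le2(k+1+L/\beta)$.

For the final weights, Lemma~\ref{lem:reg}(ii)--(iii) and \eqref{eq:rbar} give
\[
R_\lambda(w)\le k\log\frac D\lambda+\frac{\bar r}\lambda+1\le k\log(8B)+\frac h\mu+\frac L{2\beta}+1 .
\]
Hence $-\Phi_T\le k\log(8B)+L/(2\beta)+1$.
Substituting these bounds and $K\le\log_2(8B)$ into \eqref{eq:count} proves the theorem. \qed

\paragraph{The Three Examples.}
For the ball, centered at the origin, $x^\star=-r\nabla f(x^\star)/\|\nabla f(x^\star)\|$ and $\|v-x^\star\|^2\le2\ip{x^\star}{x^\star-v}$.
Take $F=\{x^\star\}$.

For the polytope, let $F$ be the affine hull of the face.
Write $v$ as a convex combination of vertices, with mass $\theta$ outside the face.
The left side of \eqref{eq:comp} is at least $\gamma\theta$, while $\dist(v,F)^2\le\theta^2D^2\le\theta D^2$.

For the spectrahedron, let $F$ consist of the symmetric unit-trace matrices supported on the bottom eigenspace.
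Split $v$ into blocks along that eigenspace, and put $\theta=\tr v_{22}$.
The left side of \eqref{eq:comp} is at least $\gamma\theta$.
Since $v\succeq0$,
\[
\dist(v,F)^2\le2\|v_{12}\|_F^2+\|v_{22}\|_F^2+\theta^2\le2\theta(1-\theta)+2\theta^2=2\theta .
\]

\section{Proofs of Sections~\ref{sec:lower} and~\ref{sec:newton}}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first show that $\sum_{l=1}^Mn_l$ calls are insufficient whenever the integers $1\le n_1\le\dots\le n_M$ satisfy
\begin{equation}\label{eq:levels}
n_l\le N_{3l}-2\quad(1\le l\le M),\qquad n_M\le64^{-M-1}B .
\end{equation}

\paragraph{The Sets.}
Points are pairs $(a,b)\in Y\times\R$, where $Y$ is Euclidean of dimension $n_M+\sum_ln_l$.
If all $n_l$ are equal, any dimension at least $n_1$ suffices.
The adversary will choose orthonormal vectors $q_1,\dots,q_{n_M}\in Y$ and signs $\xi_{l,i}\in\{\pm1\}$.
Put
\[
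\kappa_l=8^{-l}D,\qquad h_l=\frac{\kappa_l}{8n_l},\qquad |y|_l=\max_{i\le n_l}|\ip{q_i}{y}| .
\]
Starting from $c_1=0$ and $\gamma_1=0$, define
\[
c_{l+1}=c_l+h_l\sum_{i\le n_l}\xi_{l,i}q_i,\qquad \gamma_{l+1}=\gamma_l-\tfrac12\kappa_lh_l .
\]
Both $h_l$ and $\|c_{l+1}-c_l\|=\kappa_l/(8\sqrt{n_l})$ shrink by a factor of at least $8$ per level.

The atoms of level $l$ are
\[
\Bigl(c_l\pm\kappa_lq_i,\ \ \gamma_l-\tfrac12\|c_l\|^2\mp\kappa_l\ip{q_i}{c_{l+1}}\Bigr),\qquad i\le n_l ,
\]
together with their \emph{top copies} $(c_l\pm\kappa_lq_i,D^2)$.
Let $\X'$ be the convex hull of all these atoms.
Let $\X$ be the convex hull of $\X'$ and the hidden point
\[
x^\circ=\bigl(c_{M+1},\ \gamma_{M+1}-\tfrac12\|c_{M+1}\|^2\bigr).
\]
All these points have $|b|\le D^2$.
The minimum of $\ip ay+b-\frac12\|y\|^2$ over the atoms of level $l$ is
\[
\psi_l(y)=\gamma_l-\tfrac12\|y-c_l\|^2-\kappa_l|y-c_{l+1}|_l .
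\]
Its value at $x^\circ$ is $\psi_{M+1}(y)=\gamma_{M+1}-\frac12\|y-c_{M+1}\|^2$.

\paragraph{The Adversary.}
Level $l$ lasts for $n_l$ queries.
At its start, any new vectors $q_i$ are chosen orthogonal to the $Y$-parts of all earlier queries.
The initial feasible point is a top copy of level $1$.
Each query $(y,\theta)$ fixes one sign of the current level.

Suppose first that $\theta>0$, and normalize $\theta=1$.
Among the indices whose sign is free, choose $i$ maximizing $|\ip{q_i}{y-c_l}|$.
Fix $\xi_{l,i}$ so that $\xi_{l,i}\ip{q_i}{y-c_l}\le0$. Then
\[
|\ip{q_i}{y-c_{l+1}}|=|\ip{q_i}{y-c_l}|+h_l .
\]
Whatever the remaining signs are, $|y-c_{l+1}|_l$ is at least $h_l$ and is attained at an index whose sign is fixed.
The adversary can therefore return a fully determined atom that is optimal among levels $1,\dots,l$.

We check that this answer remains optimal for $\X$.
Let $s_j=|y-c_{j+1}|_j$, and assume that $s_j\ge h_j$ for some $j$ with $l\le j<M$.
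Both $y$ and $c_{j+1}$ are orthogonal to $q_i$ for $i>n_j$.
Hence $|s_{j+1}-s_j|\le h_{j+1}\le s_j/8$, which gives $h_{j+1}\le s_{j+1}\le9s_j/8$.
Moreover,
\[
\tfrac12\|y-c_j\|^2-\tfrac12\|y-c_{j+1}\|^2\ge\ip{y-c_{j+1}}{c_{j+1}-c_j}\ge-n_jh_js_j=-\kappa_js_j/8 .
\]
It follows that
\[
\psi_{j+1}(y)-\psi_j(y)\ge\kappa_js_j\Bigl(1-\frac18-\frac9{64}-\frac12\Bigr)\ge0 .
\]
For $j=M$, the same bound holds without the term $9/64$.
By induction, no later atom and not $x^\circ$ improves on the answer.

Suppose next that $\theta\le0$.
The adversary fixes any free sign and returns the best top copy of levels $1,\dots,l$.
The minimum of $\ip ay$ over level $j$ is $\ip{c_j}y-\kappa_j|y|_j$.
For $j\ge l$ we have $|y|_j=|y|_l$, and this minimum is nondecreasing in $j$ because $n_jh_j+\kappa_{j+1}\le\kappa_j$.
The same comparison covers $x^\circ$.
Top copies also maximize $b$, so the answer is optimal.

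Thus all answers are valid for both $\X$ and $\X'$.

\paragraph{The Gap.}
Let $f_0(a,b)=\frac12\|a\|^2+b$, so that $f_0(x^\circ)=\gamma_{M+1}$.
On $\X'$ we have $f_0\ge\min_{l\le M}\psi_l(y)$ for every $y$.
Take $y=c_{M+1}$. Geometric summation gives
\[
|y-c_{l+1}|_l\le\frac{h_l}7,\qquad \frac12\|y-c_l\|^2\le\frac12\Bigl(\frac87\Bigr)^2n_lh_l^2=\frac4{49}\kappa_lh_l .
\]
Hence $\psi_l(y)\ge\gamma_l-\kappa_lh_l/4=\gamma_{l+1}+\kappa_lh_l/4$.
By \eqref{eq:levels},
\[
L\Bigl(\min_{\X'}f_0-f_0(x^\circ)\Bigr)\ge\frac{L\kappa_Mh_M}4=\frac{L\kappa_M^2}{32n_M}\ge2\epsilon .
\]

To obtain the required objective, fix in advance $Z\ge4D$ with $LD^4/Z^2\le\epsilon$.
Replace each point $(a,b)$ by $(a,b/Z)$; this merely rescales the last coordinate of the queries.
Let $f(x)=\frac L2\|x-(0,-Z)\|^2$. Then
\[
f(a,b/Z)=Lf_0(a,b)+\frac{LZ^2}2+\frac{Lb^2}{2Z^2},
\]
and the last term lies in $[0,\epsilon/2]$.
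So every point of the rescaled $\X'$ has primal gap at least $3\epsilon/2$ on the rescaled $\X$.
The method gives the same output on both sets.
That output is either infeasible for $\X'$ or not an $\epsilon$-solution for $\X$.

\paragraph{The Profile.}
Let $Y_l=\operatorname{span}(q_1,\dots,q_{n_l})$ and $Y_0=\{0\}$.
The $Y$-part of every atom of level at most $l$ lies in $Y_l$.
The $Y$-parts of the later atoms and of $x^\circ$ lie within $2\kappa_{l+1}$ of $c_{l+1}\in Y_l$.
Taking $l=0$ shows that both rescaled sets have diameter at most $4\kappa_1+2D^2/Z\le D$.

For $j\ge1$, let $l=\lfloor j/3\rfloor$, so that $2\kappa_{l+1}\le2^{-j}D$.
Both sets are within $2^{-j}D$ of $Y_{\min\{l,M\}}\times\R$.
By \eqref{eq:levels} and $N_j\ge3$, this subspace has dimension at most $N_j-1$.
Hence both sets belong to the class.

\paragraph{Choice of the Levels.}
If $B<64$, then $\T(\epsilon)\le65$ and there is nothing to prove.
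Otherwise, let $I\ge0$ be the largest integer with $N_{3I}\le64^{-I-1}B$.
There are two choices satisfying \eqref{eq:levels}.
\begin{itemize}
\item If $I\ge1$, take $M=I$ and $n_l=N_{3l}-2$. Then $\sum_ln_l\ge\frac19\sum_{j=1}^{3I}N_j$.
\item If $n'=\lfloor64^{-I-2}B\rfloor-2\ge1$, take $M=I+1$ and $n_l=\min\{N_{3l}-2,n'\}$. The maximality of $I$ gives $n_M=n'$.
\end{itemize}
Use the available choice with the larger sum; if neither is available, $\T(\epsilon)$ is bounded by a universal constant.
Since
\[
\T(\epsilon)\le1+\sum_{j=1}^{3I}N_j+64^{-I}B ,
\]
the chosen sum is at least $c\,\T(\epsilon)-C$.
If $N_j=n+1$ for all $j\ge1$, both choices are constant sequences bounded by $n-1$, so we may take $Y=\R^{n-1}$. \qed

\subsection{Proof of Corollary~\ref{cor:newton}}\label{app:newton}
In the norm $\|\cdot\|_{z_k}$, the model is $(1/\alpha)$-smooth and $\X$ has diameter at most $2D_H$.
The linear functionals passed to the LMO and the FW gap do not depend on the inner product.
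Theorem~\ref{thm:global}(b) gives the first claim.

The outer analysis in \cite[Section~3]{TT} requires of the inner solver only that it terminate at a feasible point $u$ passing a stopping test.
Let $G$ be the FW gap of the model at $u$.
Before the switch, the test is $G\le\eta_k$ for a given $\eta_k>0$.
After the switch, $\alpha=1$ and the test is
\[
M=f(z_k)-\Psi_1(u;z_k)\ge0,\qquad G\le\bigl(M/\|\nabla f(z_k)\|\bigr)^a ,
\]
where $a=2(1+\nu)$ for $p=2$ and $a=4$ for $p=3$.
The condition $M\ge0$ is automatic for their monotone inner solvers; we impose it explicitly.
We run Algorithm~\ref{alg} until the relevant test holds.

Write $h_k=f(z_k)-f^\star$.
We use three facts from \cite[Section~3.2 and Appendix~D.4]{TT}.
\begin{itemize}
\item If $h_k>0$, the second test, including $M\ge0$, holds whenever $G$ is below a positive threshold. For $h_k\le1$, this threshold is at least $c_1h_k^a$, with $c_1>0$ independent of $k$.
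\item The switch occurs after finitely many outer iterations.
\item After the switch, either the method terminates, or $h_k\to0$ and $h_{k+1}\le c_2h_k^{a/2}$ for a constant $c_2$.
\end{itemize}
By the first fact and Theorem~\ref{thm:global}, every inner solve terminates, so their outer guarantees apply.
Finite termination has a cost independent of $\epsilon$, so assume that $h_k>0$ for all $k$.

Let $\theta=(2+a)/4\in(1,a/2)$.
There is an index $k_0$, independent of $\epsilon$, such that for all $k\ge k_0$,
\[
\log h_{k+1}^{-1}\ge\theta\log h_k^{-1}\ge1 ,
\]
and outer iteration $k$ makes at most $Can\log h_k^{-1}$ LMO calls.
Only $O(\log\log\epsilon^{-1})$ of these iterations have $h_k>\epsilon$.
By geometric summation, they make at most $Can\frac{\theta}{\theta-1}\log\epsilon^{-1}$ calls in total.
The cost before $k_0$ does not depend on $\epsilon$, and is absorbed once $\epsilon$ is sufficiently small. \qed

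\end{document}
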